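\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Transfer Theorem for Soft Constraints\\ over Divisible Residuated Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study algorithms for soft constraint satisfaction problems (soft CSPs) that use the valuation structure as a black box, and we count the operations they perform in it. The task is to compute the best level of consistency, that is, the join of the values of all assignments.

We obtain three results. $(i)$ Consider a class of soft CSPs defined by explicitly given implication-free inequalities between table entries. If the task is polynomial-time solvable for weighted constraints with bounded addition and costs in binary, then it is solved by a sequence of operations that is constructed in polynomial time and is correct over \emph{every} divisible residuated lattice (DRL). $(ii)$ For a fixed finite domain and bounded arity, a class defined by finitely many idempotent multimorphisms either has such an algorithm or is NP-hard. In particular, submodular constraints of bounded arity need only polynomially many operations over every DRL. $(iii)$ Divisibility cannot be replaced by a total order: a deterministic black-box algorithm that is correct over all finite residuated chains needs $2^n$ operations for binary submodular constraints on $n \geq 3$ Boolean variables.
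\end{abstract}

\section{Introduction}

In a soft constraint satisfaction problem, each constraint assigns to its tuples values in an ordered monoid, called the \emph{valuation structure}. The value of an assignment combines its values under all the constraints. The join of the values of all assignments is the \emph{best level of consistency} \cite{BMR97}. On a totally ordered structure it is the optimum. On a partially ordered one it is the least upper bound that a branch and bound search could use.

For numerical costs, the tractable classes are well understood \cite{CCJK04,CCJK06,KO15,KKR17}. General valuation structures were introduced so that an algorithm could be designed once and then used for weighted, fuzzy, set-valued and multicriteria preferences alike. This has been carried out for dynamic programming and for local consistency \cite{BMR97,CS04,BG06}. Bova \cite{B08} proposed \emph{divisible residuated lattices} (DRLs) as the common setting. They include the Heyting algebras, the $MV$-algebras and the $BL$-algebras. He argued that divisibility is the axiom that matters and that prelinearity is redundant, and he expected other local consistency techniques to migrate to DRLs.

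In this paper we ask how far such a migration can go. Algorithms for flows, matchings or linear programs compare, round and divide numbers. In a DRL two values may be incomparable, there is no division by integers, and a combination cannot always be undone. We show that, for computing the best level of consistency, these restrictions cost only a polynomial factor.

Our first result (Theorem~\ref{thm:main}) concerns any class of problems defined by implication-free inequalities between table entries. It turns an arbitrary polynomial-time algorithm for weighted constraints with bounded addition into a polynomial-size circuit in the operations $\wedge,\vee,\odot,\rightarrow$. The circuit depends only on the scopes and the inequalities, makes no tests, and is correct over all DRLs at once. Our second result (Theorem~\ref{thm:dich}) is a dichotomy for classes of bounded arity defined by idempotent multimorphisms, with tables taking arbitrary values in an arbitrary DRL. Submodular constraints on any finite lattice are on the tractable side. Our third result (Theorem~\ref{thm:chains}) shows that the same submodular constraints require $2^n$ operations over finite residuated chains, even when comparisons are free. Thus divisibility without a total order gives polynomial algorithms, while a total order without divisibility leaves nothing essentially better than exhaustive search. Over general residuated lattices, the transfer fails even for the minimum cut problem, which involves no inequalities (Theorem~\ref{thm:cut}).

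The closest earlier work concerns circuits over the real numbers. Circuits with $\max$ and $+$ need exponential size for some tractable problems \cite{JS82}. With subtraction, polynomial size suffices for spanning trees \cite{FGK16} and maximum flows \cite{HS24}. It was recently shown that $(\max,+,-)$ circuits of polynomial size compute the optimum over every family of integral polytopes with a polynomial-time optimization algorithm \cite{VEF26}. The principle that real circuits can simulate Boolean optimization algorithms is therefore not ours. That result is about an ordered group, and DRLs raise further difficulties. Addition saturates, so large multiples cannot be formed. The inequalities defining a class hold only in saturated arithmetic, and their solution sets need not be convex. Finally, outside the prelinear case, an identity cannot be checked on chains. On the side of constraints, Hor\v{c}\'ik, Moraschini and Vidal \cite{HMV17} treat fixed templates over locally finite ordered monoids that are chains. Here the algebra and the entries both vary.

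Our proofs use the decomposition of Frank and Tardos \cite{FT87}, the slice functions of Berkowitz \cite{Ber82}, and the poset products of Jipsen and Montagna \cite{JM09}. Majority voting in real circuits is used, for instance, in \cite{Juk20}.

The results have three limits. We count algebraic operations, whose cost in bits depends on the algebra. Our polynomials have large degree. Over a chain our algorithms for multimorphisms also find an optimal assignment, but over other DRLs we do not claim to find a maximal one.

\subsubsection*{Outline}
Section~\ref{sect:csp} defines the problems and the model of computation. Section~\ref{sect:drl} lifts circuits from the standard $MV$-algebra to all DRLs. Section~\ref{sect:sim} constructs those circuits and proves the transfer theorem. Section~\ref{sect:classes} derives the dichotomy, and Section~\ref{sect:lower} proves the lower bounds.

\section{Soft Constraint Problems and Circuits}\label{sect:csp}

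In this section, we fix the valuation structures, the task, and the way algorithms access values.

A \emph{residuated lattice} is here an algebra $\mathbf{A}=(A,\vee,\wedge,\odot,\rightarrow,\top,\bot)$ in which $(A,\vee,\wedge,\top,\bot)$ is a bounded lattice, $(A,\odot,\top)$ is a commutative monoid, and
$$x \odot z \leq y \quad\mbox{if and only if}\quad z \leq x \rightarrow y.$$
It is a \emph{chain} if its order is total. Powers refer to $\odot$. Every finite totally ordered commutative monoid with a monotone operation and identity $\top$ is a residuated chain.

A \emph{soft CSP} $\mathbf{P}$ over $\mathbf{A}$ has a finite set $X$ of variables, a finite domain $D$, and a list of constraints. Each constraint has a \emph{scope} $Y$, which is a tuple of variables, and a \emph{table} $C_Y : D^{|Y|} \to A$. The best level of consistency is
$$\mathrm{blevel}(\mathbf{P})=\bigvee_{t \in D^X}\ \bigodot_{C_Y} C_Y(t|_Y).$$

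A \emph{black-box algorithm} is deterministic and starts from the table entries, $\top$ and $\bot$. It may apply the four operations and test $\leq$ on elements already obtained, and it returns one of these elements. A \emph{circuit} is a fixed sequence of operations, called \emph{gates}, with no tests. Its size is the number of gates. Our upper bounds use circuits, which avoid the following pitfall.

\begin{example}
The projection step in \cite{B08} chooses a maximal entry of a row, and its soundness proof uses that this entry is above the whole row. This can fail outside chains. In the four-element Boolean algebra with atoms $a,a'$, let a binary table on $\{0,1\}$ be $a$ on equal and $a'$ on unequal arguments. Projecting $a$ turns the value $a'$ into $a \odot (a \rightarrow a')=\bot$. We do not use that algorithm.
\end{example}

A term or circuit is \emph{positive} if it does not use $\rightarrow$. Its \emph{degree} is $1$ for a variable and $0$ for a constant; degrees are added at $\odot$ and maximized at $\wedge$ and $\vee$.

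\begin{definition}[Specification]
A \emph{specification} in the variables $x_1,\dots,x_n$, of degree $\Delta \geq 1$, is a pair $(p,\Sigma)$. Here $p$ is a positive term, $\Sigma$ is a finite list of inequalities between positive circuits, and all degrees are at most $\Delta$. A circuit $\Phi$ \emph{solves} $(p,\Sigma)$ over $\mathbf{A}$ if $\Phi(x)=p(x)$ for every $x \in A^n$ that satisfies $\Sigma$.
\end{definition}

The term $p$ may be exponentially long, and our constructions never read it. Once the scopes of a soft CSP are fixed, $\mathrm{blevel}$ is a positive term in the table entries, of degree at most the number of constraints. The list $\Sigma$ expresses a property of the tables, such as submodularity. It may be empty.

\section{Divisible Residuated Lattices}\label{sect:drl}

In this section, we show that a circuit solving a specification over one particular DRL can be converted into a circuit solving it over all of them.

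\begin{definition}[DRL]
A \emph{divisible residuated lattice} is a residuated lattice satisfying $x \wedge y = x \odot (x \rightarrow y)$.
\end{definition}

The \emph{standard $MV$-algebra} $\mathbf{I}$ is the DRL on $[0,1]$ with $x \odot y=\max(0,x+y-1)$ and $x \rightarrow y=\min(1,1-x+y)$. Its subalgebra on $\{0,1/M,\dots,1\}$ is denoted by $\mathbf{L}_M$. If we read $x$ as the cost $M(1-x)$, then $\mathbf{L}_M$ is the structure of weighted constraints with addition bounded by $M$.

We use the following results of Jipsen and Montagna; see also \cite[Section~3]{Fus22} for the second part.

\begin{fact}[\cite{JM09}]\label{fact:jm}
$(i)$ Every finite partial subalgebra of a DRL embeds into a finite DRL.\footnote{If the embedding is given without the constant $\bot$, restrict the finite algebra to the elements above the image $d$ of $\bot$, and replace $x \odot y$ by $(x \odot y)\vee d$.}

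$(ii)$ Every finite DRL is isomorphic to an algebra of the following form. There are a poset $W$ and integers $M_w$, $w \in W$. The elements are the maps $u$ with $u(w) \in \mathbf{L}_{M_w}$ such that
\begin{equation}\label{eq:slope}
u(w)>0 \mbox{ and } w'>w \quad\mbox{imply}\quad u(w')=1.
\end{equation}
The constants and $\wedge,\vee,\odot$ are computed pointwise. The value $(u \rightarrow v)(w)$ is $u(w) \rightarrow v(w)$ if $u(w') \leq v(w')$ for all $w'>w$, and is $0$ otherwise.
\end{fact}

We identify a set $Z \subseteq [n]$ with its characteristic vector.

\begin{fact}[\cite{Ber82}]\label{fact:slice}
Given a Boolean circuit $\chi$ with $n$ inputs and $0 \leq k \leq n$, one can construct in polynomial time a circuit over $\wedge,\vee,\top,\bot$ whose value at $Z$ is $0$ if $|Z|<k$, is $\chi(Z)$ if $|Z|=k$, and is $1$ if $|Z|>k$.
\end{fact}

For $x \in [0,1]^n$ and $0 \leq \lambda<1$, put $Z_\lambda=\{i \mid x_i>\lambda\}$. By induction on a positive term $\alpha$ of degree at most $\Delta$, the following hold in $\mathbf{I}$.
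\begin{enumerate}
\item[(P1)] If $\alpha(x)>\lambda$, then $\alpha(Z_\lambda)=1$. If $\alpha$ does not use $\odot$, the converse holds too.
\item[(P2)] If $\alpha(Z)=1$, $\tau \geq 0$, and $x_i \geq 1-\tau$ for all $i \in Z$, then $\alpha(x) \geq 1-\Delta\tau$.
\end{enumerate}

For the rest of the section, let $\Phi$ solve $(p,\Sigma)$ over $\mathbf{I}$. Call $Z$ \emph{rejected} if it satisfies $\Sigma$ and $\Phi(Z)=0$; equivalently, if it satisfies $\Sigma$ and $p(Z)=0$. Rejection is decided by a Boolean circuit built from $\Phi$ and $\Sigma$. Let $\nu_0,\dots,\nu_n$ be the lattice circuits that Fact~\ref{fact:slice} gives for it. Let $\theta_k$ be the $k$th largest of $x_1,\dots,x_n$, computed with $\wedge$ and $\vee$ by a sorting network, and let $\theta_0=\top$, $\theta_{n+1}=\bot$. Define the circuit
$$\beta=\bigodot_{k=0}^{n}(\nu_k \rightarrow \theta_{k+1}).$$
Let $E$ be the least power of two with $E \geq (2\Delta)^{n+1}$.

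\begin{lemma}[Bracketing]\label{lemma:bracket}
If $x \in [0,1]^n$ satisfies $\Sigma$, then $\beta(x)^E \leq p(x) \leq \beta(x)$ in $\mathbf{I}$.
\end{lemma}
\begin{proof}
By (P1), $\theta_{k+1} \leq \nu_k \leq \theta_k$, and $\nu_k-\theta_{k+1}$ is the measure of the set of $\lambda$ for which $Z_\lambda$ is rejected and has size $k$. Hence $\delta=1-\beta(x)$ is the measure of the set of $\lambda \in [0,1)$ for which $Z_\lambda$ is rejected. If $\lambda<p(x)$, then $Z_\lambda$ is not rejected, by (P1). So $p(x) \leq \beta(x)$.

For the other inequality, it suffices to show $1-p(x) \leq (2\Delta)^{n+1}\delta'$ for every $\delta'>\delta$. We may assume that the right side is at most $1$. Consider the $n+1$ disjoint intervals $(\tau,2\Delta\tau]$ with $\tau=(2\Delta)^j\delta'$, $0 \leq j \leq n$. One of them contains none of the numbers $1-x_i$. For this $\tau$, the set $Z=\{i \mid x_i \geq 1-\tau\}$ equals $Z_\lambda$ for all $\lambda \in [1-2\Delta\tau,1-\tau)$. This interval is longer than $\delta$, so $Z$ is not rejected.

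Moreover, $Z$ satisfies $\Sigma$. Indeed, let $\alpha \leq \gamma$ be in $\Sigma$ and $\alpha(Z)=1$. Then $\gamma(x) \geq \alpha(x) \geq 1-\Delta\tau>1-2\Delta\tau$ by (P2), so $\gamma(Z)=1$ by (P1). It follows that $p(Z)=1$, and (P2) gives $1-p(x) \leq \Delta\tau \leq (2\Delta)^{n+1}\delta'$.
\end{proof}

Compute $d=\beta^E$ by repeated squaring. Let $\Phi^d$ be obtained from $\Phi$ by replacing each input $x_i$ by $x_i \vee d$, the constant $\bot$ by $d$, and each gate $u \odot v$ by $(u \odot v)\vee d$.

\begin{theorem}[Lifting]\label{thm:lift}
If $\Phi$ solves $(p,\Sigma)$ over $\mathbf{I}$, then $\Phi^d \wedge \beta$ solves $(p,\Sigma)$ over every DRL. This circuit is constructed from $\Phi$ and $\Sigma$ in time polynomial in their size, $n$ and $\log \Delta$.
\end{theorem}
\begin{proof}
The time bound is clear. By Fact~\ref{fact:jm}$(i)$, a counterexample would give a finite one, so consider an algebra as in Fact~\ref{fact:jm}$(ii)$ and a tuple $x$ satisfying $\Sigma$. Positive terms are computed pointwise. Hence each $x(w) \in [0,1]^n$ satisfies $\Sigma$, and $p(w)=p(x(w))$. We write $\beta(w)$ for the value of $\beta$ at $w$ in the given algebra, and $\beta^\circ(w)$ for $\beta(x(w))$ computed in $\mathbf{I}$. Clearly $\beta(w) \leq \beta^\circ(w)$, so Lemma~\ref{lemma:bracket} gives $d(w) \leq p(w)$.

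We claim that $p(w) \leq \beta(w)$. Suppose $p(w)>0$. For $w'>w$ we have $p(w')=1$ by (\ref{eq:slope}), hence $\beta^\circ(w')=1$, hence $\nu_k(w') \leq \theta_{k+1}(w')$ for all $k$. So every implication in $\beta$ is computed at $w$ as in $\mathbf{I}$, and $\beta(w)=\beta^\circ(w) \geq p(w)$.

If $\beta(w)=0$, the circuit and $p$ both vanish at $w$. Let $\beta(w)>0$; it remains to show $\Phi^d(w)=p(w)$. By (\ref{eq:slope}), $d(w')=1$ for all $w'>w$. Every node of $\Phi$ is simulated in $\Phi^d$ by an element above $d$, which is therefore $1$ at these $w'$. So every implication of $\Phi$ is computed at $w$ as in $\mathbf{I}$. Thus $\Phi^d(w)$ is the value of $\Phi$ at $(x_i(w)\vee d(w))_i$ in the interval $[d(w),1]$, with product $(u \odot v)\vee d(w)$.

If $d(w)=1$, this value is $1=p(w)$. Otherwise, the interval is isomorphic to $\mathbf{I}$ by an affine map. The map $u \mapsto u \vee d(w)$ from $\mathbf{I}$ onto the interval preserves the constants and $\wedge,\vee,\odot$. So the new tuple satisfies $\Sigma$, and $\Phi^d(w)=p(w)\vee d(w)=p(w)$.
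\end{proof}

\section{Simulating Boolean Algorithms\\ over Divisible Residuated Lattices}\label{sect:sim}

In this section, we convert an algorithm for the algebras $\mathbf{L}_M$ into a circuit for $\mathbf{I}$. Together with Theorem~\ref{thm:lift}, this gives the transfer theorem.

Put $N=n+1$, and associate with $x \in [0,1]^n$ the vector $c=(1,x)$, with coordinates $0,\dots,n$. For an integer $h \geq 2$, let $H=\{a \in \mathbb{Z}^N \mid \|a\|_1 \leq h\}$. Let $\mathrm{cone}(x)$ be the set of nonzero $c' \in \mathbb{R}^N$ such that $a \cdot c \geq 0$ implies $a \cdot c' \geq 0$ for all $a \in H$. Such a $c'$ has $0 \leq c'_i \leq c'_0$, so it is of the form $c'_0(1,x')$ with $c'_0>0$ and $x' \in [0,1]^n$.

\begin{definition}[Regular Function, Evaluator]
Let $Q \subseteq [0,1]^n$. A function $f:Q \to [0,1]$ is \emph{$h$-regular} if for every $x \in Q$ there is $g \in \mathbb{Z}^N$ such that every $c'=c'_0(1,x') \in \mathrm{cone}(x)$ satisfies $x' \in Q$ and $c'_0f(x')=g \cdot c'$.

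An \emph{$\ell$-bit evaluator} for $f$ is a Boolean circuit that maps $\ell$-bit integers $M \geq 1$ and $k_1,\dots,k_n$ with $k/M \in Q$ to the integer $Mf(k/M)$. Its output on other inputs is arbitrary.
\end{definition}

\begin{lemma}\label{lemma:regular}
If $(p,\Sigma)$ has degree $\Delta$ and $Q$ is the set of solutions of $\Sigma$ in $\mathbf{I}$, then $p$ is $(4\Delta+2)$-regular on $Q$.
\end{lemma}
\begin{proof}
In $\mathbf{I}$, the product distributes over $\wedge$ and $\vee$. So a positive term of degree at most $\Delta$ is a min-max combination of $0$ and of forms $c_0-\sum_i m_i(c_0-c_i)$, with $m_i \in \mathbb{N}$ and $\sum_i m_i \leq \Delta$. The difference of two such forms is in $H$, so every inequality between them that holds at $c$ holds on $\mathrm{cone}(x)$. Hence each term agrees with a single form on $\mathrm{cone}(x)$, and the inequalities of $\Sigma$ persist there.
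\end{proof}

Fix an $h$-regular $f$ and a point $x \in Q$. We first describe a procedure that finds $f(x)$ from approximate measurements. It follows the decomposition of \cite{FT87}, and keeps track of integer lattices in order to avoid divisions.

\begin{fact}[\cite{LLL82,Sch86}]\label{fact:lll}
Given $u \in \mathbb{Q}^N$ and a rational $0<\varepsilon<1$, one finds in polynomial time an integer $1 \leq q \leq 2^{N^2}\varepsilon^{-N}$ and $v \in \mathbb{Z}^N$ with $\|v-qu\|_\infty \leq \varepsilon$. One also finds in polynomial time an integer solution of a linear system, if there is one, and a basis of the lattice of integer solutions of a homogeneous system.
\end{fact}

Set $\varepsilon=1/(4Nh)$, $q^*=2^{N^2}\varepsilon^{-N}$, $\delta=\varepsilon/(8Nq^*)$ and $\Lambda=2hq^*$. Given vectors $v_1,\dots,v_j$, let $L_j$ be the lattice of all $a \in \mathbb{Z}^N$ orthogonal to them. To \emph{reduce} a vector modulo independent vectors that span it means to replace its coefficients by their fractional parts. Each matrix $G_j$ below has $2N$ rows, and is padded with zero rows as needed.

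\begin{description}
\item[Algorithm:] \textsc{Descend}
\item[Input:] A point $x \in Q$, and an evaluator for $f$.
\item[Output:] $f(x)$.
\end{description}

\begin{tabbing}
11 \quad \= \quad \= \kill
1 \> $R_0,G_0 \leftarrow$ identity; \ $y_0 \leftarrow G_0c$; \ $J \leftarrow \emptyset$; \ $g_0,\hat v_0 \leftarrow 0$\\
2 \> \textbf{for} $j=0,\dots,N-1$, as long as $S_j=\|y_j\|_\infty>0$, \textbf{do}\\
3 \> \> $u \leftarrow$ a rational vector with $\|u-R_jc/S_j\|_\infty \leq \delta$ and $u_i=0$ for $i \in J$\\
4 \> \> $k \leftarrow$ an index maximizing $|u_k|$; \ $s \leftarrow \mathrm{sign}(u_k)$; \ $J \leftarrow J \cup \{k\}$\\
5 \> \> $(q,v_{j+1}) \leftarrow$ the result of Fact~\ref{fact:lll} for $u/|u_k|$ and $\varepsilon$\\
6 \> \> $R_{j+1} \leftarrow (qI-s\,v_{j+1}e_k^{T})R_j$\\
7 \> \> $G_{j+1} \leftarrow$ the rows of $R_{j+1}$, then a basis of $L_{j+1}$ reduced modulo\\
  \> \> \qquad\qquad the nonzero rows of $R_{j+1}$\\
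8 \> \> $\hat v_{j+1} \leftarrow \Lambda\hat v_j+v_{j+1}$; \ $F_{j+1} \leftarrow$ the output of the evaluator on $\hat v_{j+1}$\\
9 \> \> $g_{j+1} \leftarrow$ an integer vector with $g_{j+1}\cdot\hat v_i=F_i$ for $1 \leq i \leq j+1$\\
10 \> \> $z_j,Z_j \leftarrow$ integer solutions of $z_jG_j=g_{j+1}-g_j$ and $Z_jG_j=G_{j+1}$\\
11 \> \> $y_{j+1} \leftarrow Z_jy_j$\\
12 \> \textbf{return} the sum of $z_j \cdot y_j$ over the executed iterations
\end{tabbing}

\begin{lemma}[Soundness]\label{lemma:sound}
There is an $\ell$, polynomial in $n$ and $\log h$, such that the following holds for any $\ell$-bit evaluator and any choices on Line~3. All lines can be executed, $1=S_0 \geq S_1 \geq \cdots$, the rows of $G_j$ have $1$-norm at most $N(2q^*)^N$, and the output is $f(x)$.
\end{lemma}
\begin{proof}
Write $r_j=R_jc$. We show by induction that, after $j$ iterations, $|J|=j$, the rows of $R_j$ indexed by $J$ vanish, the rows of $G_j$ generate $L_j$, and
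$$y_j=G_jc, \qquad \|r_j\|_\infty \leq S_j \leq N\|r_j\|_\infty .$$

Consider the next iteration, and write $v=v_{j+1}$. We have $|u_k| \geq 1/N-\delta \geq 3/(4N)$. So $k$ is a new index, $r_j(k)$ has sign $s$, and $\mu=|r_j(k)| \geq \frac23|u_k|S_j$. Since $\varepsilon<1$, the vector $v$ vanishes on the old indices, has $v(k)=sq$, and has $\|v\|_\infty \leq q$. By Line~6,
\begin{equation}\label{eq:ft}
qr_j=\mu v+r_{j+1}, \qquad \|r_{j+1}\|_\infty \leq (|u_k|\varepsilon+2q\delta)S_j \leq \tfrac43|u_k|\varepsilon S_j \leq 2\varepsilon\mu .
\end{equation}

The rows of $R_{j+1}$ indexed by the enlarged set $J$ vanish. The factor introduced on Line~6 annihilates $v$, and multiplies by $q$ every vector that vanishes at $k$. Hence $R_{j+1}$ annihilates $v_1,\dots,v_{j+1}$, and multiplies each $e_i$ with $i \notin J$ by a positive integer. The vectors $v_1,\dots,v_{j+1}$ are independent, as they form a triangular system. So the nonzero rows of $R_{j+1}$ are a basis of the rational span of $L_{j+1}$. Line~7 is therefore well defined, and the rows of $G_{j+1}$ generate $L_{j+1}$. As $L_{j+1} \subseteq L_j$, the matrix $Z_j$ exists. The reduction on Line~7 gives $S_{j+1} \leq N\|r_{j+1}\|_\infty \leq \mu \leq S_j$. It also gives the bound on the rows, because Line~6 multiplies their largest $1$-norm by at most $2q^*$.

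Let $a \in H$. By (\ref{eq:ft}), $|a \cdot r_{j+1}|<\mu$. So $a \cdot r_j$ has the sign of $a \cdot v$ if this integer is nonzero, and the sign of $a \cdot r_{j+1}$ otherwise. Thus the first nonzero number among $a \cdot v_1,\dots,a \cdot v_{j+1}$, if there is one, has the sign of $a \cdot c$. By the choice of $\Lambda$, it also has the sign of $a \cdot \hat v_{j+1}$. Hence $\hat v_{j+1} \in \mathrm{cone}(x)$. Its entries are at most $\Lambda^{N}$, which determines $\ell$.

Let $g$ witness regularity at $x$. Then $F_i=g \cdot \hat v_i$ for all $i \leq j+1$, so Line~9 has a solution. The vectors $\hat v_1,\dots,\hat v_j$ and $v_1,\dots,v_j$ have the same span. Hence $g-g_j$ and $g_{j+1}-g_j$ lie in $L_j$, and $z_j$ exists.

Since $L_N=\{0\}$, the loop ends at an index $j$ with $S_j=0$. Then $c$ is orthogonal to $L_j$, and
$$f(x)=g \cdot c=g_j \cdot c=\sum_{i<j}(g_{i+1}-g_i)\cdot c=\sum_{i<j}z_i \cdot y_i. \qedhere$$
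\end{proof}

We now remove the branching. A \emph{real program} is a straight-line program with inputs $x_1,\dots,x_n$, constants $0,1$, and operations $+,-,\min,\max$. Write $[t]_{a}^{a'}=\max(a,\min(t,a'))$. Let $b$ be least with $3\cdot 2^{-b} \leq \delta$. For each integer $K \geq b$ we define a real program $\Pi_K$ with $N$ stages. Stage $j$ holds $y_j$, computes $S=S_j$, and represents bits by the numbers $0$ and $S$. It has three parts.

\emph{Measuring.} For each entry $y$ of $R_jc$, that is, of the first half of $y_j$, put $\rho_0=y+S$. For $l=1,\dots,b$ compute
$$\tau_l=2\rho_{l-1}-2S, \qquad \xi_l=[2^K\tau_l-S]_0^S, \qquad \rho_l=2\rho_{l-1}-2\xi_l .$$
To obtain $\xi_l$, apply $t \mapsto [2t]_{-2S}^{2S}$ to $\tau_l$ $K$ times, subtract $S$, and cut off to $[0,S]$. The step is \emph{clean} if $\tau_l$ is not in the open interval $(2^{-K}S,2^{1-K}S)$. In that case $\xi_l \in \{0,S\}$.

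\emph{Computing.} By Fact~\ref{fact:lll}, a Boolean circuit of polynomial size computes $z_j$ and $Z_j$ from the bits measured in stages $0,\dots,j$, by running Lines~4--10. It contains copies of the evaluator, and does not depend on $K$. We simulate it with $\min$, $\max$ and $t \mapsto S-t$. A bit $\xi$ from an earlier stage is imported as $\min(\xi,S)$.

\emph{Combining.} For a bit $\xi$ and $|y| \leq S$, the number $[y]_{-\xi}^{\xi}$ is $y$ or $0$ according to the bit. So we can multiply the entries of $y_j$ by the signed binary digits of $Z_j$ and $z_j$. We compute each entry of $Z_jy_j$ by Horner's rule on these digits. The final sum on Line~12 is computed by a single application of Horner's rule to all stages together.

\begin{lemma}[Complexity]\label{lemma:complexity}
The program $\Pi_K$ is constructed in time polynomial in $n$, $\log h$, $K$ and the size of the evaluator. If $x \in Q$ and all steps are clean, then it outputs $f(x)$, and all its values are $O(N^2)$ in absolute value.
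\end{lemma}
\begin{proof}
The time bound follows from the description. Suppose $S>0$, and let $m_l$ be the integer whose binary digits are $\xi_1/S,\dots,\xi_l/S$. By induction,
\begin{equation}\label{eq:digits}
\rho_l=2^l(y+S)-2m_lS, \qquad 0 \leq \rho_l \leq (2+2^{l-K})S \leq 3S .
\end{equation}
So $2^{1-b}m_b-1$ is within $\delta$ of $y/S$. These numbers, replaced by $0$ on $J$, are a valid choice on Line~3. Bits are imported correctly because the $S_j$ do not increase. Once $S_j=0$, every value in that stage and the later ones is $0$. The output is therefore $f(x)$, by Lemma~\ref{lemma:sound}.

Only the values in Horner's rule still need a bound. The rule computes a sum $\sum_i 2^i t_i$ of absolute value at most $1$, where $|t_i| \leq 2N^2$. Its partial results are $2^{-l}\big(\sum_i 2^it_i-\sum_{i<l}2^it_i\big)$, which are at most $1+2N^2$ in absolute value.
\end{proof}

\begin{lemma}[Few Exceptions]\label{lemma:gap}
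There is a number $T$, polynomial in $n$ and $\log h$, such that for each $x \in Q$ at most $T$ of the programs $\Pi_K$ have a step that is not clean.
\end{lemma}
\begin{proof}
Let $P$ be least with $2^P \geq 2^{b+1}N(2q^*)^N$, and let $V$ be the set of integer vectors with entries at most $2^P$ in absolute value. Consider the first step of $\Pi_K$ that is not clean. By (\ref{eq:digits}) and Lemma~\ref{lemma:sound}, both $S$ and $\tau_l$ have the form $a \cdot c$ with $a \in V$. Moreover, $\log_2(S/\tau_l) \in (K-1,K)$.

Choose $a_1,\dots,a_N \in V$ successively, with $a_i$ minimizing $|a \cdot c|$ outside the span of its predecessors. For a nonzero $a \in V$, let $i$ be least such that $a$ is spanned by $a_1,\dots,a_i$. By the choice of $a_i$ and Cramer's rule,
$$|a_i \cdot c| \leq |a \cdot c| \leq 2^{\eta}|a_i \cdot c|, \qquad\mbox{where } \eta=NP+\lceil\log_2(N\cdot N!)\rceil .$$
So the logarithms of the ratios of nonzero numbers $|a \cdot c|$, $a \in V$, lie in $N^2$ intervals of length $2\eta$. These meet at most $T=N^2(2\eta+1)$ of the intervals $(K-1,K)$.
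\end{proof}

The next lemma is the arithmetic of good sequences \cite{CDM00}.

\begin{lemma}\label{lemma:good}
Given a real program and an integer $B \geq 1$, one can construct a circuit, in time polynomial in $n$, $B$ and the length of the program, with the following property. Over $\mathbf{I}$, it agrees with the program at each $x$ where all values of the program lie in $[-B,B]$ and the output lies in $[0,1]$.
\end{lemma}
\begin{proof}
Put $\neg u=u \rightarrow \bot$ and $u \oplus v=\neg u \rightarrow v$. Represent a number $t$ by the digits $t^{(i)}=[t-i]_0^1$, $i \in \mathbb{Z}$. For $|t| \leq 2B$, only $4B$ digits are not constant. Minima and maxima are computed digitwise, and $(-t)^{(i)}=\neg t^{(-i-1)}$. For $u \in [0,1]$,
$$(t+u)^{(i)}=t^{(i)} \oplus (t^{(i-1)} \odot u).$$
To add $t'=-B+\sum_{-B \leq i<B}t'^{(i)}$ to $t$, shift the digits of $t$ and use this identity $2B$ times. The output is the digit of index $0$.
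\end{proof}

\begin{theorem}\label{thm:mv}
There are an $\ell$, polynomial in $n$ and $\log h$, and a deterministic procedure that converts an $\ell$-bit evaluator of any $h$-regular $f:Q \to [0,1]$ into a circuit equal to $f$ on $Q$ over $\mathbf{I}$. It runs in time polynomial in $n$, $\log h$ and the size of the evaluator.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma:good}, with the bound $B=O(N^2)$ of Lemma~\ref{lemma:complexity}, to $\Pi_K$ for $K=b,\dots,b+2T$. At each $x \in Q$, at least $T+1$ of these $2T+1$ circuits output $f(x)$, by Lemmas~\ref{lemma:complexity} and~\ref{lemma:gap}. Return their median, computed by a sorting network.
\end{proof}

Lemma~\ref{lemma:regular} and Theorems~\ref{thm:mv} and~\ref{thm:lift} now give our main result.

\begin{theorem}[Transfer]\label{thm:main}
Let $(p,\Sigma)$ be a specification in $n$ variables of degree $\Delta$. For some $\ell$ polynomial in $n$ and $\log\Delta$, suppose we are given $\Sigma$ and an $\ell$-bit evaluator for $p$ on the solutions of $\Sigma$ in $\mathbf{I}$. Then a circuit that solves $(p,\Sigma)$ over every DRL can be constructed deterministically, in time polynomial in $n$, $\log\Delta$ and the sizes of $\Sigma$ and the evaluator.
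\end{theorem}

Here $\ell$ is the fixed polynomial of Theorem~\ref{thm:mv}, with $h=4\Delta+2$. A polynomial-time algorithm yields evaluators in polynomial time, and a circuit can be evaluated over $\mathbf{L}_M$ in polynomial time. So we have an equivalence.

\begin{corollary}\label{cor:uniform}
Let $(p_e,\Sigma_e)$ be specifications indexed by strings $e$, such that the list of variables, $\Sigma_e$ and a degree bound are computable from $e$ in polynomial time. The following are equivalent.
\begin{enumerate}
\item[$(i)$] Given $e$, $M$ and a solution $x$ of $\Sigma_e$ in $\mathbf{L}_M$, with numbers in binary, $p_e(x)$ is computable in polynomial time.
\item[$(ii)$] Given $e$, a circuit solving $(p_e,\Sigma_e)$ over every DRL is computable in polynomial time.
\end{enumerate}
\end{corollary}

For example, an all-different constraint with arbitrary unary soft constraints satisfies $(i)$ with $\Sigma_e$ empty, because its weighted version is the assignment problem.

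\section{Tractable Classes of Soft CSPs\\ over Divisible Residuated Lattices}\label{sect:classes}

In this section, we classify the classes defined by idempotent multimorphisms \cite{CCJK06}.

\begin{definition}[Multimorphism]
Let $F=(f_1,\dots,f_m)$ be a tuple of $m$-ary operations on $D$, applied to tuples coordinatewise. A table $C$ \emph{admits} $F$ if, for all tuples $t_1,\dots,t_m$,
$$\bigodot_{i=1}^m C(t_i) \leq \bigodot_{i=1}^m C(f_i(t_1,\dots,t_m)).$$
We call $F$ \emph{idempotent} if $f_i(a,\dots,a)=a$ for all $i$ and $a$. If $D$ is a lattice, a table is \emph{submodular} if it admits the pair (meet, join).
\end{definition}

Fix a finite domain $D$, an arity bound $r \geq 1$, and a finite set $\mathcal{F}$ of idempotent multimorphisms. Let $\mathcal{C}$ be the class of soft CSPs on $D$ whose tables have arity at most $r$ and admit all members of $\mathcal{F}$. The same definition applies to costs in $\mathbb{Q}_{\geq 0}\cup\{\infty\}$, with ordinary addition and the reversed order. We call the corresponding minimization problem the \emph{rational problem}. A \emph{pin} is a unary table that is $\top$ (cost $0$) at one element and $\bot$ (cost $\infty$) elsewhere. By idempotency, pins admit $\mathcal{F}$.

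A \emph{cyclic fractional polymorphism} of a set of cost functions is a probability distribution on $k$-ary operations on $D$, $k \geq 2$, with two properties. The operations are invariant under cyclic shifts of their arguments. For each of the cost functions, the expected cost of the image of any $k$ tuples is at most their average cost.

\begin{fact}[\cite{KO15,KKR17,Bul17,Zhu20}]\label{fact:vcsp}
Let $\Gamma$ be a finite set of rational cost functions containing all pins. If $\Gamma$ has no cyclic fractional polymorphism, minimizing sums of members of $\Gamma$ is NP-hard. Otherwise, sums of nonnegative rational multiples of members of $\Gamma$ can be minimized in polynomial time, where $0\cdot\infty=\infty$.
\end{fact}

The multiples may be written in binary, since the algorithm of \cite{KKR17} prunes the domains by solving crisp problems and then solves a linear program.

\begin{lemma}[Bounded Addition]\label{lemma:bounded}
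If the rational problem is solvable in polynomial time, then so is the computation of $\mathrm{blevel}$ for $\mathcal{C}$ over $\mathbf{L}_M$, with $M$ given in binary.
\end{lemma}
\begin{proof}
Write the entries as costs in $\{0,\dots,M\}$. A table then satisfies the ordinary multimorphism inequality for those $t_1,\dots,t_m$ whose total cost is below $M$. Let $m \geq 2$ now bound the arities in $\mathcal{F}$, and put $\nu=|D|^r$ and $\kappa=m^{\nu+1}$.

For a table $C$, close the set of tuples of cost below $M/\kappa$ under the operations in $\mathcal{F}$. This takes at most $\nu$ rounds. By induction, after $j \leq \nu$ rounds all tuples obtained have cost below $m^jM/\kappa \leq M/m$. Let $C'$ agree with $C$ on the closure and be $\infty$ elsewhere. Then $C'$ admits $\mathcal{F}$ with ordinary addition.

An assignment of cost below $M$ pays $M/\kappa$ or more in fewer than $\kappa$ constraints. Enumerate the polynomially many choices of fewer than $\kappa$ constraints, with a tuple for each. Replace the chosen constraints by pins, replace every other $C$ by $C'$, solve the rational problem, and add the costs of the chosen tuples. Every finite result is the total cost of some assignment. Every assignment of cost below $M$ keeps its cost under some choice. So the least result, capped at $M$, is the optimum.
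\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dich}
For $D$, $r$ and $\mathcal{F}$ as above, one of the following holds.
\begin{enumerate}
\item[$(i)$] From the variables and scopes of a problem, one can construct in polynomial time a circuit that computes $\mathrm{blevel}$ for all tables admitting $\mathcal{F}$, over every DRL.
\item[$(ii)$] Computing $\mathrm{blevel}$ for $\mathcal{C}$ is NP-hard already over the algebras $\mathbf{L}_M$, with $M$ part of the input.
\end{enumerate}
Case $(i)$ holds if the rational cost functions of arity at most $r$ admitting $\mathcal{F}$ have a cyclic fractional polymorphism, and case $(ii)$ holds otherwise. In particular, $(i)$ holds for submodular constraints on every finite lattice.
\end{theorem}
\begin{proof}
The tuples on which such a cost function is finite form a set closed under the operations in $\mathcal{F}$. For each of the finitely many closed sets, the nonnegative functions on it that admit $\mathcal{F}$ form a rational polyhedral cone. Take finitely many integer generators of each cone, including zero, and extend them by $\infty$. This gives a finite set $\Gamma$ that contains the pins. Every cost function of the rational problem is a nonnegative combination of members of $\Gamma$, which can be found by linear programming. So $\Gamma$ has the same fractional polymorphisms as the whole family.

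If one of them is cyclic, the rational problem is polynomial-time solvable by Fact~\ref{fact:vcsp}. The multimorphism conditions are a list of positive inequalities, of constant size for each table. Lemma~\ref{lemma:bounded} and Corollary~\ref{cor:uniform} give $(i)$.

Otherwise, minimizing sums over $\Gamma$ is NP-hard. Given such a sum, take $M$ above the total of all its finite entries, and replace each cost $t$ by $\max(0,1-t/M)$. This map turns sums into products and reverses the order. So the new tables admit $\mathcal{F}$, and their best level determines the minimum.

For submodular functions, the uniform distribution on meet and join is a cyclic fractional polymorphism.
\end{proof}

In case $(i)$ we may add pins, and so compute the join over all extensions of a partial assignment. Fixing the variables one at a time, polynomially many operations and tests find an assignment whose value is not below a given element, whenever one exists. Over a divisible chain, the same procedure finds an optimal assignment by preserving the join at each step.

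\section{Soft CSPs over Nondivisible Residuated Lattices}\label{sect:lower}

In this section, we show that the transfer fails without divisibility. We first treat chains, where comparisons are as informative as possible.

Let $n \geq 3$. Take $n$ Boolean variables and a binary table on every pair $e \subseteq [n]$, with entries $z_{e,t}$ for $t \in \{0,1\}^e$. An assignment $\sigma$ has the monomial $m_\sigma=\prod_e z_{e,\sigma|_e}$.

\begin{lemma}\label{lemma:weights}
There are positive integer weights $\omega(z_{e,t})$, affine in $t$ for each $e$, and an integer $\Omega$, such that the monomials of total weight $\Omega$ are exactly the $m_\sigma$.
\end{lemma}
\begin{proof}
Let $\nu=\binom n2$, and write numbers in base $\nu+1$. Use one position for each pair $e$, one for each triple $(i,e,e')$ with $e \neq e'$ and $i \in e \cap e'$, and a leading position. The entry $z_{e,t}$ has digit $1$ in the leading position and in position $e$. It has digit $t_i$ in the positions $(i,e,e')$, digit $1-t_i$ in the positions $(i,e',e)$, and $0$ elsewhere. Let $\Omega$ have leading digit $\nu$ and all other digits $1$. A monomial of weight $\Omega$ has at most $\nu$ factors, so no carries occur. The digits then say that it has one entry from each table, and that these entries agree on shared variables.
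\end{proof}

Let $L$ be the set of weights of divisors of the $m_\sigma$. Call $k \in L$ \emph{thick} if at least two monomials have weight $k$, and \emph{thin} otherwise. We use three observations.
\begin{enumerate}
\item[(W1)] Every monomial with weight in $L$ divides some $m_\sigma$. Indeed, it can be completed to weight $\Omega$.
\item[(W2)] Distinct divisors of one $m_\sigma$ have distinct weights. Indeed, divisors of equal weight are completed by the same cofactor, so they use the same tables.
\item[(W3)] A monomial of thick weight involves all $n$ variables, and so divides only one $m_\sigma$. Indeed, complete it and another monomial of the same weight by a common cofactor. The two resulting assignments differ at some $i$. So the cofactor uses no pair containing $i$, and the monomial uses all of them.
\end{enumerate}
In particular, single entries have thin weight, while $\Omega$ is thick.

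Define a finite chain $\mathbf{B}$ with a least element $\bot$, \emph{plain} elements $\langle k\rangle$ for $k \in L$, and \emph{marked} elements $\langle k\rangle^+$ for $1 \leq k \leq \Omega$. Elements of smaller weight are higher, and $\langle k\rangle<\langle k\rangle^+$. The element $\bot$ is absorbing. The product of elements of weights $k$ and $l$ is $\bot$ if $k+l>\Omega$. It is $\langle k+l\rangle$ if both are plain and $k+l \in L$, and it is $\langle k+l\rangle^+$ otherwise. By (W1), a product of three elements is plain exactly when all three are plain and their total weight is in $L$, so the product is associative. It is monotone and has identity $\langle 0\rangle$. Thus $\mathbf{B}$ is a residuated chain.

For each $\sigma$, enlarge $\mathbf{B}$ to a chain $\mathbf{B}_\sigma$. For every thick weight $k$ of a divisor of $m_\sigma$, insert a new plain element $\langle k\rangle^*$ between $\langle k\rangle$ and $\langle k\rangle^+$. This divisor is said to represent $\langle k\rangle^*$. Every other monomial of weight $k \in L$ represents $\langle k\rangle$. By (W2), each plain element has a representative. Products are defined as before, except that a plain product is the element represented by the product of representatives.

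This is well defined. If $\omega(xy) \in L$, then $xy$ is squarefree by (W1), so it divides $m_\sigma$ exactly when $x$ and $y$ do; and whether $x$ divides $m_\sigma$ depends only on the element it represents. The product is associative as before. It is monotone, because $\langle k\rangle \odot u$ is never starred for thick $k$. So $\mathbf{B}_\sigma$ is a residuated chain, and on $\mathbf{B}$ its product is at least that of $\mathbf{B}$.

Call a pair of elements of $\mathbf{B}$ \emph{critical for $\sigma$} if its products in $\mathbf{B}$ and $\mathbf{B}_\sigma$ differ. Then both elements are plain of thin weight, and the product of their unique representatives is a divisor of $m_\sigma$ of thick weight. By (W3), a pair is critical for at most one $\sigma$.

\begin{lemma}\label{lemma:residual}
Let $z=u \rightarrow v$ in $\mathbf{B}$. If $(u,z)$ is not critical for $\sigma$, then $z=u \rightarrow v$ in $\mathbf{B}_\sigma$.
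\end{lemma}
\begin{proof}
We have $u \odot z \leq v$ in $\mathbf{B}_\sigma$. If $z=\top$ we are done, so let $z'$ be the successor of $z$ in $\mathbf{B}_\sigma$. We show $u \odot z'>v$. If $z' \in \mathbf{B}$, this holds in $\mathbf{B}$ and hence in $\mathbf{B}_\sigma$.

Otherwise $z=\langle l\rangle$ and $z'=\langle l\rangle^*$. In $\mathbf{B}$ we have $u \odot \langle l\rangle \leq v<u \odot \langle l\rangle^+$. This forces $u=\langle k\rangle$, $k+l \in L$ and $v=\langle k+l\rangle$. Let $x$ represent $u$ and $y$ represent $z'$. By (W1), $xy$ divides some $m_\tau$, and $\tau=\sigma$ by (W3) applied to $y$. The weight $k+l$ is thick, as $l$ is. So $u \odot z'=\langle k+l\rangle^*>v$.
\end{proof}

\begin{theorem}\label{thm:chains}
Let $n \geq 3$. A black-box algorithm that computes $\mathrm{blevel}$ for all binary submodular soft CSPs on $n$ Boolean variables, over all finite residuated chains, performs at least $2^n$ operations on some input. Tests are not counted.
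\end{theorem}
\begin{proof}
Give $z_{e,t}$ the value $\langle\omega(z_{e,t})\rangle$. In each table, the products $z_{e,01}z_{e,10}$ and $z_{e,00}z_{e,11}$ have the same weight, which is not in $L$ by (W1). So they are equal in $\mathbf{B}$ and in every $\mathbf{B}_\sigma$, and the tables are submodular. Over $\mathbf{B}_\sigma$, the best level is $\langle\Omega\rangle^*$, which is not in $\mathbf{B}$.

Run the algorithm over $\mathbf{B}$ until it halts or is about to perform its $2^n$th operation. Record the pair $(u,v)$ for each product $u \odot v$, and the pair $(u,u \rightarrow v)$ for each residual. Fewer than $2^n$ pairs are recorded, so for some $\sigma$ none is critical. By Lemma~\ref{lemma:residual}, the run over $\mathbf{B}_\sigma$ is identical, including all tests. It has produced only elements of $\mathbf{B}$, so it cannot have halted with the correct answer.
\end{proof}

The preceding proof uses the hypothesis $\Sigma$ in an essential way. Over arbitrary residuated lattices, the transfer fails even when $\Sigma$ is empty. Let
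$$p_n=\bigvee_{\sigma \in \{0,1\}^n} m_\sigma, \qquad\mbox{where now}\quad m_\sigma=\bigodot_i x_{i,\sigma_i} \odot \bigodot_{i<j,\ \sigma_i \neq \sigma_j} y_{ij}.$$
For weighted constraints this is a minimum cut problem. By Corollary~\ref{cor:uniform}, $p_n$ has circuits of polynomial size over DRLs. The next proof extends the decomposition argument of \cite{JS82} to circuits with residuation.

\begin{theorem}\label{thm:cut}
For $n \geq 3$, a circuit equal to $p_n$ in all residuated lattices has at least $(4/3)^{n/3}$ gates.
\end{theorem}
\begin{proof}
The sets of monomials closed under taking multiples form a residuated lattice, ordered by inclusion, with the elementwise product. Let $[\phi]$ be the value of a term $\phi$ when each variable denotes the set of its multiples. Let $|m|$ count the $x$-variables in $m$, with multiplicity. Say that a node $\phi$ of the circuit \emph{covers} $\sigma$ if
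$$m_\sigma=mm', \qquad m \in [\phi], \qquad m'[\phi] \subseteq [p_n], \qquad n/3<|m| \leq 2n/3$$
for some $m,m'$. Inputs and constants cover nothing, because members of $[p_n]$ have at least $n$ $x$-variables.

We first show that every $\sigma$ is covered. Suppose not, and let $\Phi$ be the output. The sequent $\Phi \Rightarrow p_n$ has a cut-free proof in the calculus $\mathrm{FL}_{ew}$ of residuated lattices \cite{OK85}. We take atomic axioms, with weakening absorbed into the axioms. Call a sequent $\Gamma \Rightarrow q$ \emph{heavy} if $\Gamma$ is a multiset of nodes, $q$ is a subterm of $p_n$, and there is a factorization
$$m_\sigma=r\prod_{\gamma \in \Gamma}m_\gamma, \qquad m_\gamma \in [\gamma], \qquad r[q] \subseteq [p_n],$$
with $|m_\gamma|>n/3$ for some $\gamma$. The sequent $\Phi \Rightarrow p_n$ is heavy. In a provable heavy sequent, soundness gives $(m_\sigma/m_\gamma)[\gamma] \subseteq [p_n]$. Since $\sigma$ is not covered, the large factor has $|m_\gamma|>2n/3$, and so $|r|<n/3$. The sequent is not an axiom: if $q$ is a variable then $|r| \geq n-1$, and $\bot \notin \Gamma$ since $[\bot]$ is empty. Its last rule has a heavy premise, as follows.
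\begin{itemize}
\item For $\wedge$ or $\vee$ on the left, and for $\vee$ on the right, keep the factorization. For $\vee$ on the left, choose a disjunct whose value contains the factor.
\item For $\odot$ on the left, split the factor. If it is the large one, a part exceeds $n/3$.
\item For $\odot$ on the right, follow the premise with the large factor, and move the factors of the other premise into $r$.
\item For $\alpha \rightarrow \alpha'$ on the left, with premises $\Gamma_1 \Rightarrow \alpha$ and $\Gamma_2,\alpha' \Rightarrow q$, give $\alpha'$ the product of the factors of $\Gamma_1$ and of $\alpha \rightarrow \alpha'$.
\end{itemize}
No other rule applies to such a $q$. This contradicts the finiteness of the proof.

Now let $\phi$ cover $\sigma$ by $(m,m')$ and $\tau$ by $(l,l')$. Both $lm'$ and $ml'$ lie in $[p_n]$, so each has an $x$-variable for every index. Hence $m$ and $l$ have the same set $U$ of $x$-indices. Moreover, $lm'$ is a multiple of $m_\rho$, where $\rho$ agrees with $\tau$ on $U$ and with $\sigma$ elsewhere. So every pair cut by $\rho$ is cut by $\sigma$ or $\tau$. It follows that, for $i \in U$ and $j \notin U$, the assignments covered by $\phi$ cannot show both patterns $00$ and $11$ on $(i,j)$. There are at least $n/3$ disjoint such pairs. So $\phi$ covers at most $2^n(3/4)^{n/3}$ assignments, and the bound follows.
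\end{proof}

\begin{thebibliography}{CCJK06}

\bibitem[Ber82]{Ber82} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

\bibitem[BG06]{BG06} S.~Bistarelli and F.~Gadducci. Enhancing constraints manipulation in semiring-based formalisms. In \emph{Proc. ECAI}, 2006.

\bibitem[BMR97]{BMR97} S.~Bistarelli, U.~Montanari, and F.~Rossi. Semiring-based constraint satisfaction and optimization. \emph{J. ACM}, 44(2):201--236, 1997.

\bibitem[Bov08]{B08} S.~Bova. $k$-Hyperarc consistency for soft constraints over divisible residuated lattices. arXiv:0805.3261, 2008.

\bibitem[Bul17]{Bul17} A.~A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017.

\bibitem[CCJK04]{CCJK04} D.~Cohen, M.~Cooper, P.~Jeavons, and A.~Krokhin. A maximal tractable class of soft constraints. \emph{J. Artif. Intell. Res.}, 22, 2004.

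\bibitem[CCJK06]{CCJK06} D.~Cohen, M.~Cooper, P.~Jeavons, and A.~Krokhin. The complexity of soft constraint satisfaction. \emph{Artif. Intell.}, 170, 2006.

\bibitem[CDM00]{CDM00} R.~Cignoli, I.~D'Ottaviano, and D.~Mundici. \emph{Algebraic Foundations of Many-Valued Reasoning}. Kluwer, 2000.

\bibitem[CS04]{CS04} M.~Cooper and T.~Schiex. Arc consistency for soft constraints. \emph{Artif. Intell.}, 154, 2004.

\bibitem[FGK16]{FGK16} S.~Fomin, D.~Grigoriev, and G.~Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. \emph{Found. Comput. Math.}, 16, 2016.

\bibitem[FT87]{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.

\bibitem[Fus22]{Fus22} W.~Fussner. Poset products as relational models. \emph{Studia Logica}, 110, 2022. arXiv:2012.01247.

\bibitem[HMV17]{HMV17} R.~Hor\v{c}\'ik, T.~Moraschini, and A.~Vidal. An algebraic approach to valued constraint satisfaction. In \emph{Proc. CSL}, 42:1--42:20, 2017.

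\bibitem[HS24]{HS24} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. \emph{Math. Program.}, 2024. arXiv:2102.06635.

\bibitem[JM09]{JM09} P.~Jipsen and F.~Montagna. The Blok--Ferreirim theorem for normal GBL-algebras and its application. \emph{Algebra Universalis}, 60, 2009.

\bibitem[JS82]{JS82} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM}, 29, 1982.

\bibitem[Juk20]{Juk20} S.~Jukna. Coin flipping in dynamic programming is almost useless. \emph{ACM Trans. Comput. Theory}, 12, 2020.

\bibitem[KKR17]{KKR17} V.~Kolmogorov, A.~Krokhin, and M.~Rol\'inek. The complexity of general-valued CSPs. \emph{SIAM J. Comput.}, 46, 2017. arXiv:1502.07327.

\bibitem[KO15]{KO15} M.~Kozik and J.~Ochremiak. Algebraic properties of valued constraint satisfaction problem. In \emph{Proc. ICALP}, 2015. arXiv:1403.0476.

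\bibitem[LLL82]{LLL82} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261, 1982.

\bibitem[OK85]{OK85} H.~Ono and Y.~Komori. Logics without the contraction rule. \emph{J. Symbolic Logic}, 50, 1985.

\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[VEF26]{VEF26} Virtual extended formulations from efficient optimization. Preprint, arXiv:2612.21167, 2026.

\bibitem[Zhu20]{Zhu20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67, 2020.

\end{thebibliography}

\end{document}
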